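\documentclass[envcountsame,envcountsect]{llncs}

\usepackage{amsmath,amssymb}
\usepackage{stmaryrd}

\newcommand{\mr}{\le_\mathrm{m}}
\newcommand{\tr}{\le_\mathrm{t}}
\newcommand{\sem}[1]{\llbracket#1\rrbracket}
\newcommand{\Tran}{\mathrm{Tran}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\Ded}{\mathrm{Ded}}
\newcommand{\has}{\mathsf{has}}
\newcommand{\no}{\mathsf{no}}
\newcommand{\dia}[1]{\langle#1\rangle}
\newcommand{\A}{\mathcal A}
\newcommand{\Exact}{\mathcal E}

\title{On the Price of Making\\ Modal Refinement Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\pagestyle{plain}
\maketitle

\begin{abstract}
Modal refinement of modal transition systems (MTS) and of their Boolean and parametric extensions (BMTS, PMTS) is sound for inclusion of implementations, but not complete. We ask how much specifications over a fixed alphabet of at least two actions must grow if each is rewritten on its own into an equivalent one so that the check becomes complete. Firstly, if each side of the check has its own rewriting and the results are parameter-free, the price is one and a half exponentials. For increasing $H$ with $H(H(n))=2^n$, size $2^{O(H(2n))}$ suffices even for PMTS, whereas $2^{O(H(n^\delta))}$ states suffice for no $\delta<1$, even for MTS. Secondly, if only the right-hand side is rewritten and left-hand sides have no inconsistent states, the price is bounded above and below by Dedekind numbers. It is doubly exponential for MTS and BMTS and triply exponential for PMTS. Finally, if both sides are rewritten and the results may use parameters, the price for MTS and BMTS is one exponential. All lower bounds are unconditional.
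\end{abstract}

\section{Introduction}

When a system is designed in a sequence of steps, each step has to be checked against the previous one. \emph{Modal transition systems} (MTS)~\cite{LT88} offer two ways to do so. \emph{Thorough refinement} $s\tr t$ asks whether every implementation of $s$ is an implementation of $t$. This is the property the designer cares about, and it is EXPTIME-complete~\cite{BKLS12}. \emph{Modal refinement} $s\mr t$ asks for a simulation-like relation between the states. It is local and, on MTS, decidable in polynomial time. It implies thorough refinement, but the converse fails~\cite{LNW07,BKLS09}.

K\v ret\'insk\'y and Sickert~\cite{KS13} studied this discrepancy for the richer formalisms of \emph{Boolean} and \emph{parametric} MTS (BMTS and PMTS)~\cite{BKL11}. They bridge it by a transformation. The right-hand side $t$ is replaced by its parameter-free deterministic hull, which is exponentially larger, and modal refinement is checked against the hull. The outcome is an approximation, because the hull may have more implementations than $t$. It is natural to ask how far this method can be pushed. Can another transformation make it exact, and how large must the transformed systems be?

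\paragraph{\bf Our contribution}
We call a pair of transformations $f,g$ a \emph{completion} if both preserve the set of implementations and
\[ s\tr t \quad\text{iff}\quad f(s)\mr g(t). \]
Thus each specification is preprocessed once for each r\^ole, without knowing what it will be compared to. We place no restriction on how $f$ and $g$ are computed and measure only the size of their results.

The optimal size of parameter-free results turns out to lie strictly between one and two exponentials. It is governed by a \emph{half-exponential} function $H$, that is, an increasing solution of $H(H(n))=2^n$. The reason is a trade-off. The system $g(t)$ can anticipate all small left-hand sides by a disjunction, which adds up their sizes. The system $f(s)$ can anticipate all small right-hand sides by a conjunction, which multiplies their sizes. Balancing the two costs leads to $H$. Our main result is that no completion does essentially better, however it uses non-determinism and Boolean obligations.

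Over any fixed alphabet with at least two actions, and for every $\delta<1$, we prove the following.
\begin{itemize}
\item PMTS have a completion with parameter-free results of size $2^{O(H(2n))}$. Already for MTS, there is none with $2^{O(H(n^\delta))}$ states (Theorem~\ref{thm:main}). In particular, no parameter-free construction of exponential size makes the hull method exact (Corollary~\ref{cor:hull}).
\item If, as in~\cite{KS13}, only the right-hand side is transformed, exactness for left-hand sides without inconsistent states costs two exponentials for MTS and BMTS, and three for PMTS. The bounds in both directions are Dedekind numbers, and parameters in the result do not help (Theorems~\ref{thm:right-upper} and~\ref{thm:right-lower}).
\item If both sides are transformed, parameters in the result save half an exponential. MTS and BMTS then have a completion of size $2^{O(n)}$ and none of size $2^{O(n^\delta)}$ (Theorem~\ref{thm:param}).
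\end{itemize}

\paragraph{\bf Related work}
The deterministic hull of MTS comes from~\cite{BKLS09}, where modal refinement is also shown complete for deterministic right-hand sides. The extension to BMTS and PMTS is in~\cite{KS13}; see also the journal article~\cite{BKL15}. The problem of obtaining a complete syntactic refinement was raised in~\cite{LNW07}. One line of attack restricts the systems and changes their semantics; see~\cite{Bas23} and the references there. The may-completion of~\cite{FLT14} preserves implementations and can create modal refinements, but it can also destroy them. We are not aware of earlier size lower bounds for completions. The EXPTIME-hardness of~\cite{BKLS12} is compatible with completions of exponential size.

The closest relatives of one-sided completion are semantic minimization of temporal formulae~\cite{GH05} and the guidable tree automata of Colcombet and L\"oding~\cite{CL08}. A guidable automaton simulates, in a suitable sense, every automaton with a smaller language. It can be built with a doubly exponential blow-up, which to our knowledge was shown unavoidable in~\cite{Lod09}. The parameter-free case of Section~\ref{sec:right} should be seen as the analogue of these results. It needs its own lower bound argument, because in modal refinement one transition can be matched by many, which gives the right-hand side conjunctions for free. That valuations of parameters can cost a further exponential is familiar from regular expressions~\cite{BLR11}.

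We know of no counterpart to the two-sided results. Their upper bounds use the conjunction and disjunction of~\cite{BDF13}. They also use the idea of letting the later of two elements take care of their comparison, which is the standard reason why countable orders have the Freese--Nation property~\cite{FN78}. Half-exponential bounds are known from circuit complexity~\cite{MVW99}, where they are not believed to be tight.

\paragraph{\bf Outline of the paper}
Section~\ref{sec:mts} fixes the formalisms and Section~\ref{sec:compl} defines completions. Section~\ref{sec:free} proves the main result. Section~\ref{sec:right} deals with transformations of the right-hand side only, and Section~\ref{sec:param} with results that use parameters. Section~\ref{sec:concl} concludes. Two routine proofs are given in the appendix.

\section{Modal Transition Systems and Their Refinements}\label{sec:mts}

We fix a finite alphabet $\Sigma$ containing two distinct actions $a$ and $b$. Hidden constants may depend on $\Sigma$. Logarithms are binary.

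\begin{definition}[\cite{BKL11}]
A \emph{PMTS} $(S,T,P,\Phi)$ consists of states $S$, transitions $T\subseteq S\times\Sigma\times S$, parameters $P$, and for each state $s$ an \emph{obligation} $\Phi(s)$. This is a Boolean formula over $P$ and $T(s)=\{(c,s')\mid(s,c,s')\in T\}$.
\begin{itemize}
\item It is a \emph{BMTS} if $P=\emptyset$. The \emph{admissible sets} of $s$ then form the family $\Tran(s)=\{M\subseteq T(s)\mid M\models\Phi(s)\}$.
\item A BMTS is an \emph{MTS} if each obligation is a possibly empty conjunction of transitions. These are the \emph{must} transitions, and all elements of $T$ are \emph{may} transitions.
\item An MTS is an \emph{implementation} if all its transitions are must transitions.
\end{itemize}
\end{definition}

Implementations are finitely branching and may be infinite. All other systems are finite. We identify a system with its initial state. Substituting a valuation $\nu\subseteq P$ into the obligations turns a PMTS $s$ into a BMTS $s^\nu$.

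Let $M\subseteq\Sigma\times X$, $N\subseteq\Sigma\times Y$ and $R\subseteq X\times Y$. We say that $M$ \emph{$R$-matches} $N$ if
\[ \forall(c,x)\in M\ \exists(c,y)\in N:\ xRy
\qquad\text{and}\qquad
\forall(c,y)\in N\ \exists(c,x)\in M:\ xRy. \]

\begin{definition}[\cite{KS13}]
A relation $R$ between BMTS states is a \emph{refinement relation} if, whenever $sRt$, every $M\in\Tran(s)$ $R$-matches some $N\in\Tran(t)$. \emph{Modal refinement} $\mr$ is the greatest such relation. For PMTS, $s\mr t$ means that for each valuation $\mu$ there is a valuation $\nu$ with $s^\mu\mr t^\nu$.

We write $\sem s$ for the class of implementations $i\mr s$. \emph{Thorough refinement} $s\tr t$ means $\sem s\subseteq\sem t$, and $s,t$ are \emph{equivalent} if $\sem s=\sem t$.
\end{definition}

We write $M\sqsubseteq N$ if $M$ $\mr$-matches $N$. Both $\mr$ and $\sqsubseteq$ are transitive, so $\mr$ implies $\tr$. An implementation $i$ refines a BMTS state $t$ iff $T(i)\sqsubseteq N$ for some $N\in\Tran(t)$.

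Implementations are written as process terms. The term $0$ has no transitions, $T(c.i)=\{(c,i)\}$, and $T(i+j)=T(i)\cup T(j)$. A word $c_1\cdots c_k$ stands for $c_1.\cdots.c_k.0$. The next observation is immediate from the definition of matching. All our lower bounds rest on it.

\begin{lemma}[Grafting]\label{lem:graft}
Let $i,j$ be implementations. If $T(i)\sqsubseteq N$, $(c,w)\in N$ and $j\mr w$, then $T(i+c.j)\sqsubseteq N$.
\end{lemma}

We build MTS from the following kinds of states.
\begin{itemize}
\item $\top$ has a may loop under each action. Every implementation refines it.
\item $\dia cu$ has a must $c$-transition to $u$ and may transitions to $\top$ under all actions. It says that some $c$-successor refines $u$.
\item $\dia{u,v}$ has must transitions $(a,u)$ and $(b,v)$ and may transitions to $\top$ under all actions. It says both $\dia au$ and $\dia bv$.
\item $[c]Z$, for a set $Z$ of states, has may $c$-transitions to the members of $Z$ and may transitions to $\top$ under the other actions. It says that every $c$-successor refines a member of $Z$.
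\item $[u,v]$ has just the two may transitions $(a,u)$ and $(b,v)$.
\end{itemize}
For a word $w=c_1\cdots c_k$, the state $\has(w)=\dia{c_1}\cdots\dia{c_k}\top$ says that $w$ is a trace. For $k\geq1$, the state $\no(w)=[c_1]\{\cdots\{[c_k]\emptyset\}\cdots\}$ says that it is not.

\begin{example}
Every implementation refines $t=[a]\{\has(a),\no(a)\}$, so $\top\tr t$. However, $\top$ modally refines neither $\has(a)$ nor $\no(a)$, and hence $\top\not\mr t$.
\end{example}

A BMTS is \emph{pruned} if every state that occurs in an admissible set has an implementation. A PMTS $s$ is pruned if all $s^\nu$ are. Every MTS is pruned. Given a BMTS $s$, we obtain a pruned BMTS $s^\circ$ of polynomial size by adding the conjunct $\neg(c,s')$ for each transition with $\sem{s'}=\emptyset$. This changes neither the states nor their implementations, as no implementation can match such a transition.

\section{Completions}\label{sec:compl}

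The \emph{size} $|s|$ is the number of bits in a standard encoding, in which states and parameters are numbered in binary and transitions and obligations are written out. There are fewer than $2^{n+1}$ systems of size at most $n$, each with at most $n$ states, transitions and parameters. A system written with $N$ symbols has size $O(N\log N)$.

\begin{definition}
A \emph{completion} for a class of systems is a pair $f,g$ of maps from the class to PMTS such that, for all $s,t$ in the class,
\begin{itemize}
\item $f(s)$ and $g(s)$ are equivalent to $s$, and
\item $s\tr t$ implies $f(s)\mr g(t)$.
\end{itemize}
It is \emph{parameter-free} if all its values are BMTS. It has \emph{size} $B(n)$ if $|f(s)|$ and $|g(s)|$ are at most $B(|s|)$ for all $s$.
\end{definition}

The converse of the second condition follows from the first. A completion for a class restricts to one for any subclass. Upper bounds are therefore strongest for PMTS and lower bounds for MTS.

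We need two standard operations, cf.~\cite{BDF13}. Since the size of the obligations matters here, the constructions are given in Appendix~\ref{app:ops}.

\begin{lemma}\label{lem:ops}
For BMTS $u_1,\dots,u_r$ one can construct
\begin{itemize}
\item a BMTS $\bigvee_ju_j$ of size polynomial in $\sum_j|u_j|$, whose implementations are $\bigcup_j\sem{u_j}$ and which is modally refined by each $u_j$;
\item a BMTS $\bigwedge_ju_j$ of size polynomial in $\prod_j|u_j|$, whose implementations are $\bigcap_j\sem{u_j}$ and which modally refines each $u_j$.
\end{itemize}
\end{lemma}

In particular, a PMTS $s$ is equivalent to the BMTS $s^B=\bigvee_\nu s^\nu$ of size $2^{O(|s|)}$. This is a form of the de-parameterization of~\cite{KS13}.

\section{Parameter-Free Completions}\label{sec:free}

Let $H\colon[0,\infty)\to[0,\infty)$ be any strictly increasing function with $H(H(x))=2^x$. For instance, put $H(x)=x+\frac12$ on $[0,\frac12]$ and extend it by the equation. If $H(x)\leq x$ held for some $x$, we would get $2^x\leq H(x)\leq x$. Hence $x<H(x)<2^x$ for all $x$.

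\begin{theorem}\label{thm:main}
\begin{enumerate}
\item PMTS have a computable parameter-free completion of size $2^{O(H(2n))}$.
\item Let $0<\delta<1$. MTS have no parameter-free completion whose values on inputs of size $n$ have $2^{O(H(n^\delta))}$ states.
\end{enumerate}
\end{theorem}

In the second part the obligations may be of any size and the maps need not be computable.

\subsection{Upper Bound}

\begin{proof}[of Theorem~\ref{thm:main}, part 1]
With $s$ and $t$ ranging over PMTS, define
\begin{align*}
f(s)&=s^B\wedge\bigwedge\{t^B\mid s\tr t,\ H(2|t|)\leq|s|\},\\
g(t)&=\bigvee\{s^B\mid s\tr t,\ |s|<H(2|t|)\}.
\end{align*}
Note that $t^B$ is a disjunct of $g(t)$. By Lemma~\ref{lem:ops} both maps preserve implementations. They are computable because $\tr$ is decidable~\cite{KS13}. Let $s\tr t$. If $H(2|t|)\leq|s|$, then $f(s)\mr t^B\mr g(t)$. Otherwise $f(s)\mr s^B\mr g(t)$.

Both the number and the size of the disjuncts of $g(t)$ are $2^{O(H(2|t|))}$, and so is $|g(t)|$. As for $f(s)$, applying $H$ to $H(2|t|)\leq|s|$ gives $4^{|t|}\leq H(|s|)$, that is, $|t|\leq h$ for $h=\frac12\log H(|s|)$. There are fewer than $2^{h+1}$ such $t$, each with $|t^B|\leq2^{O(h)}$. Hence $\log|f(s)|=O(|s|+h2^h)=O(H(|s|))$.
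\qed\end{proof}

\subsection{A Trade-off Between the Two Sides}

The implementations we use describe pairs of tables, which store values under $2^k$ keys. For each key $x$, a small MTS $t_x$ says roughly that the two tables do not store the same value under $x$. The left-hand side $s$ says that one table takes its values from a set $A$ and the other from outside $A$. Thus $s\tr t_x$ for all $x$, and the reason is the set $A$. If no state of the rewritten $t_x$ corresponds to $A$, then the states of the rewritten $s$ have to record something about the key $x$. They have to do so for all keys at once.

For a word $x\in\{a,b\}^*$, a finite set $v$ of positive integers and $j\geq1$, let
\[ e(x,v)=a.x+\sum_{j'\in v}b^{j'}a
\qquad\text{and}\qquad
q_{x,j}=\dia{\has(x),\has(b^{j-1}a)}. \]
The implementation $e(x,v)$ is an entry with key $x$ and value $v$. The MTS $q_{x,j}$ says that $ax$ and $b^ja$ are traces. For words $x,y$ of equal length,
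\begin{equation}\label{eq:entry}
e(y,v)\mr q_{x,j}\quad\text{iff}\quad y=x\text{ and }j\in v.
\end{equation}

Fix $k\geq1$ and let $X=\{a,b\}^k$. For $x\in X$ and an implementation $\tau$, put
\[ D_x(\tau)=\{j\in\{1,\dots,2k\}\mid\tau\mr\dia aq_{x,j}\}. \]
We call an implementation $\pi$ \emph{$x$-good} if it lacks the trace $aaax$, or lacks the trace $baax$, or has an $a$-successor $\tau$ and a $b$-successor $\rho$ with $D_x(\tau)\cap D_x(\rho)\neq\emptyset$. The MTS
\[ t_x=[a]\Bigl(\{\no(aaax),\no(baax)\}\cup
\bigl\{\dia{\dia aq_{x,j},\dia aq_{x,j}}\bigm|1\leq j\leq2k\bigr\}\Bigr) \]
says that every $a$-successor is $x$-good. When equal subterms are shared, it has $O(k)$ states and transitions, so $|t_x|=O(k\log k)$.

For a PMTS $u$ with $n$ states and $p$ parameters, let $\|u\|=n2^p$.

\begin{lemma}[Trade-off]\label{lem:trade}
For each $x\in X$, let $u_x$ be a PMTS with $u_x\tr t_x$. Let $m$ be an integer with $2\leq m\leq2^k$ and $\sum_{x\in X}\|u_x\|<2^m$. Then there is an MTS $s$ of size $O(m\log^2m)$ such that
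\begin{enumerate}
\item $s\tr t_x$ for all $x\in X$, and
\item every PMTS $u$ with $s\tr u$ and $u\mr u_x$ for all $x\in X$ has at least $2^{2^k/(2m)}$ states.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $h=\lceil\log m\rceil$, so $1\leq h\leq k$. Since $\binom{2h}h\geq2^h$, we can fix a family $V$ of exactly $m$ subsets of $\{1,\dots,2h\}$, each with $h$ elements. Write $\bar v=\{1,\dots,2h\}\setminus v$. For $v,v'\in V$, the set $v$ meets $\bar v'$ iff $v\neq v'$.

\emph{The choice of $s$.} For each $x\in X$, each valuation $\nu$ and each state $w$ of $u_x^\nu$, let
\[ V_x(w)=\{v\in V\mid D_x(\tau)=v\text{ for some }\tau\in\sem w\}. \]
There are fewer than $2^m$ such sets, so some $A\subseteq V$ differs from all of them. Let $E_v$ be the state with must $b$-transitions to $\has(b^{j-1}a)$ for all $j\in v$ and may transitions to $\top$ under all actions. Put
\[ s_1=[a]\{E_v\mid v\in A\},\qquad
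s_2=[a]\{E_{\bar v}\mid v\in V\setminus A\},\qquad
s=[a]\{[s_1,s_2]\}. \]
This MTS has $O(mh)$ states and transitions, and hence size $O(m\log^2m)$.

Suppose that $\pi\in\sem{[s_1,s_2]}$ has the traces $aaax$ and $baax$. Following the first, we find an $a$-successor $\tau$ of $\pi$ and an $a$-successor of $\tau$ that has the trace $ax$ and refines $E_v$ for some $v\in A$. Thus $v\subseteq D_x(\tau)$. Likewise $\bar v'\subseteq D_x(\rho)$ for some $b$-successor $\rho$ of $\pi$ and some $v'\in V\setminus A$. As $v\neq v'$, the implementation $\pi$ is $x$-good. This proves part~1.

\emph{Test implementations.} For each function $\sigma\colon X\to V\cup\{\bot\}$, let
\[ \tau_\sigma=\sum_{x:\ \sigma(x)\in A}a.e(x,\sigma(x)),\qquad
\rho_\sigma=\sum_{x:\ \sigma(x)\in V\setminus A}a.e\bigl(x,\overline{\sigma(x)}\bigr), \]
and $\pi_\sigma=a.\tau_\sigma+b.\rho_\sigma$. By~\eqref{eq:entry}, $D_x(\tau_\sigma)$ is $\sigma(x)$ if $\sigma(x)\in A$ and is empty otherwise. Similarly, $D_x(\rho_\sigma)$ is $\overline{\sigma(x)}$ if $\sigma(x)\in V\setminus A$ and is empty otherwise.

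The implementation $i=\sum_\sigma a.\pi_\sigma$ refines $s$. Let $u$ be as in part~2. Then there are a valuation $\mu$ and $M_0\in\Tran(u^\mu)$ with $T(i)\sqsubseteq M_0$. For each $\sigma$ choose, in this order,
\begin{itemize}
\item $(a,z_\sigma)\in M_0$ with $\pi_\sigma\mr z_\sigma$,
\item $M_\sigma\in\Tran(z_\sigma)$ with $T(\pi_\sigma)\sqsubseteq M_\sigma$,
\item $(a,l_\sigma),(b,r_\sigma)\in M_\sigma$ with $\tau_\sigma\mr l_\sigma$ and $\rho_\sigma\mr r_\sigma$.
\end{itemize}
Divide the functions $\sigma$ into classes according to the pair $(l_\sigma,r_\sigma)$.

\emph{Each class omits a value at each key.} Suppose, to the contrary, that for some $x$ the class of $(l,r)$ contains a function $\sigma$ with $\sigma(x)=\bot$ and, for each $v\in V$, a function $\sigma_v$ with $\sigma_v(x)=v$. Take $\nu$ with $u^\mu\mr u_x^\nu$. This refinement yields, in this order,
\begin{itemize}
\item $N_0\in\Tran(u_x^\nu)$ with $M_0\sqsubseteq N_0$, and $(a,z')\in N_0$ with $z_\sigma\mr z'$,
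\item $N\in\Tran(z')$ with $M_\sigma\sqsubseteq N$,
\item $(a,l'),(b,r')\in N$ with $l\mr l'$ and $r\mr r'$.
\end{itemize}
For each $v\in A$ we have $\tau_{\sigma_v}\mr l\mr l'$ and $D_x(\tau_{\sigma_v})=v$. Hence $A\subseteq V_x(l')$. By the choice of $A$ the inclusion is strict. So there are $v\in V\setminus A$ and $\tau\in\sem{l'}$ with $D_x(\tau)=v$. For this $v$, the implementation $\rho=\rho_{\sigma_v}$ satisfies $\rho\mr r\mr r'$ and $D_x(\rho)=\bar v$.

Let $\pi=\pi_\sigma+a.\tau+b.\rho$. As $T(\pi_\sigma)\sqsubseteq N$, two applications of Lemma~\ref{lem:graft} give $\pi\mr z'$. As $T(i)\sqsubseteq N_0$, a third gives $i+a.\pi\mr u_x^\nu$. Since $u_x\tr t_x$, it follows that $\pi$ is $x$-good.

However, $v$ and $\bar v$ are non-empty, so $\pi$ has the traces $aaax$ and $baax$. Because $\sigma(x)=\bot$, the map $D_x$ takes only the values $\emptyset$ and $v$ on the $a$-successors of $\pi$, and only $\emptyset$ and $\bar v$ on its $b$-successors. Thus $\pi$ is not $x$-good, a contradiction.

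\emph{Counting.} There are $(m+1)^{2^k}$ functions and each class has at most $m^{2^k}$ members. If $u$ has $n$ states, there are at most $n^2$ classes. Therefore $n^2\geq(1+1/m)^{2^k}\geq2^{2^k/m}$.
\qed\end{proof}

\subsection{Lower Bound}

\begin{proof}[of Theorem~\ref{thm:main}, part 2]
Suppose $f,g$ is a parameter-free completion whose values have at most $2^{C\cdot H(n^\delta)}$ states. Fix $\gamma$ with $\delta<\gamma<1$, let $k$ be large, and put
\[ y=H(k^\gamma),\qquad m=\lceil3y^{1/\gamma}\rceil,\qquad u_x=g(t_x). \]
We have $k^\gamma<y<2^{k^\gamma}$, so $m\leq2^{O(k^\gamma)}\leq2^k$. Since $|t_x|^\delta\leq k^\gamma$, each $u_x$ has at most $2^{Cy}$ states. Both $k$ and $Cy$ are at most $y^{1/\gamma}$, so $\sum_x\|u_x\|\leq2^{k+Cy}<2^m$.

Let $s$ be the MTS given by Lemma~\ref{lem:trade}. By its first part, $f(s)\mr u_x$ for all $x$. By its second part, the logarithm of the number of states of $f(s)$ is at least $2^k/(2m)\geq2^{k-O(k^\gamma)}$. On the other hand, $|s|=O(m\log^2m)\leq y^{1/\delta}$. So this logarithm is at most $C\cdot H(y)=C\cdot2^{k^\gamma}$, a contradiction for large $k$.
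\qed\end{proof}

The over-approximation of MTS by the hull in~\cite{KS13} has the following form, with $f$ the identity. Its loss of precision is shared by every construction of that form.

\begin{corollary}\label{cor:hull}
Let $f,g$ map MTS of size $n$ to BMTS with $2^{n^{O(1)}}$ states. Suppose that $s\tr f(s)$ for all $s$, and that $s\tr t$ implies $f(s)\mr g(t)$. Then for some MTS $t$, the system $g(t)$ has an implementation that $t$ does not have.
\end{corollary}

\begin{proof}
Otherwise Lemma~\ref{lem:trade} applies for all large $k$, with $u_x=g(t_x)$ and $m$ polynomial in $k$. It yields an MTS $s$ of size polynomial in $k$ such that $f(s)$ has at least $2^{2^k/(2m)}$ states, which exceeds the assumed bound.
\qed\end{proof}

\section{Transforming the Right-Hand Side Only}\label{sec:right}

We now leave the left-hand side as it is, apart from assuming it pruned. The \emph{Dedekind number} $\Ded(N)$ counts the upward closed families of subsets of an $N$-element set. It satisfies $2^{\binom N{\lfloor N/2\rfloor}}\leq\Ded(N)\leq2^{2^N}$.

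\subsection{Exact Hull}

Let $t$ be a PMTS with $n$ states and $p$ parameters. Let $Q$ be the state set of the disjoint union of all $t^\nu$, so $|Q|=n2^p$. The \emph{type} of an implementation $i$ is $\tp(i)=\{q\in Q\mid i\mr q\}$. For $F\subseteq\Sigma\times2^Q$, let
\[ \Delta(F)=\{q\in Q\mid F\text{ $\ni$-matches some }N\in\Tran(q)\}. \]
For a map $\lambda$ from implementations to $2^Q$, let $F_\lambda(i)=\{(c,\lambda(i'))\mid(c,i')\in T(i)\}$. Directly from the definitions,
\begin{gather}
\tp(i)=\Delta(F_{\tp}(i)),\label{eq:type}\\
\text{if $F$ $\subseteq$-matches $F'$, then }\Delta(F)\subseteq\Delta(F').\label{eq:mono}
\end{gather}

\begin{definition}
The \emph{exact hull} $\Exact(t)$ is the BMTS whose states are the non-empty upward closed families $U\subseteq2^Q$, with all transitions present, and where
\begin{itemize}
\item $N\in\Tran(U)$ iff $\Delta(F)\in U$ for every $F$ that $\in$-matches $N$;
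\item the initial state is $U_0=\{\alpha\subseteq Q\mid t^\nu\in\alpha\text{ for some }\nu\}$.
\end{itemize}
\end{definition}

The obligation of $U$ is a conjunction over all $F$ with $\Delta(F)\notin U$, stating that $F$ does not match. Hence $\Exact(t)$ has size $2^{O(2^{|Q|})}$.

\begin{lemma}\label{lem:sound}
If an implementation $i$ refines $U$, then $\tp(i)\in U$. In particular, $\Exact(t)\tr t$.
\end{lemma}

\begin{proof}
Put $\lambda_0(i)=Q$ and $\lambda_{d+1}(i)=\Delta(F_{\lambda_d}(i))$. We show by induction on $d$ that $i\mr U$ implies $\lambda_d(i)\in U$, for all $i$ and $U$. Every $U$ contains $Q$, which settles $d=0$. If $T(i)\sqsubseteq N\in\Tran(U)$, then $F_{\lambda_d}(i)$ $\in$-matches $N$ by the induction hypothesis, so $\lambda_{d+1}(i)\in U$.

By~\eqref{eq:mono} the sets $\lambda_d(i)$ decrease with $d$, so they reach a final value $\lambda(i)$. As $i$ is finitely branching, $\lambda(i)=\Delta(F_\lambda(i))$. Thus $\{(i,q)\mid q\in\lambda(i)\}$ is a refinement relation and $\lambda(i)\subseteq\tp(i)$. If $i\mr U$, then $\lambda(i)\in U$, and so $\tp(i)\in U$ by upward closure.
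\qed\end{proof}

For a BMTS state $s$, let $U(s)$ be the upward closure of $\{\tp(i)\mid i\in\sem s\}$.

\begin{lemma}\label{lem:complete}
Let $s$ be a state of a pruned BMTS, let $M\in\Tran(s)$, and let $U\supseteq U(s)$ be a state of $\Exact(t)$. Then $N=\{(c,U(s'))\mid(c,s')\in M\}$ belongs to $\Tran(U)$.
\end{lemma}

\begin{proof}
The families $U(s')$ are non-empty because the BMTS is pruned. Suppose $F$ $\in$-matches $N$. For each $(c,\alpha)\in F$ and each $(c,s')\in M$ with $\alpha\in U(s')$, choose $j\in\sem{s'}$ with $\tp(j)\subseteq\alpha$. Let $i$ be the sum of all these $c.j$. Every element of $F$ and every element of $M$ takes part in some choice. Hence $T(i)\sqsubseteq M$, and $F_{\tp}(i)$ $\subseteq$-matches $F$. The former gives $\tp(i)\in U(s)\subseteq U$. The latter gives $\tp(i)\subseteq\Delta(F)$ by~\eqref{eq:type} and~\eqref{eq:mono}. So $\Delta(F)\in U$.
\qed\end{proof}

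\begin{theorem}\label{thm:right-upper}
Let $t$ be a PMTS with $n$ states and $p$ parameters. Then $\Exact(t)$ is equivalent to $t$ and has fewer than $\Ded(n2^p)$ states. For every pruned PMTS $s$, we have $s\tr t$ iff $s\mr\Exact(t)$.
\end{theorem}

\begin{proof}
Let $s$ be pruned and $s\tr t$. For each valuation $\mu$, the pairs $(s',U)$ with $s'$ a state of $s^\mu$ and $U(s')\subseteq U$ form a refinement relation by Lemma~\ref{lem:complete}. It contains $(s^\mu,U_0)$, so $s\mr\Exact(t)$. Taking $s=(t^\nu)^\circ$ for each $\nu$ shows $t\tr\Exact(t)$. The rest follows from Lemma~\ref{lem:sound}.
\qed\end{proof}

\subsection{Lower Bound}

A single left-hand side already forces this number of states, up to a constant factor in the argument of $\Ded$ when $L\geq p$ below.

\begin{theorem}\label{thm:right-lower}
For all $L\geq1$ and $p\geq0$, there are an MTS $s$ and a PMTS $t$ with $s\tr t$ such that
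\begin{itemize}
\item $t$ has $p$ parameters, is written with $O(L+p)$ symbols, and is an MTS if $p=0$;
\item every PMTS $u$ with $s\mr u\tr t$ has at least $\Ded(L2^p)$ states.
\end{itemize}
\end{theorem}

\begin{proof}
Let $J=\{a,b\}^p\times\{1,\dots,L\}$. For $(x,j)\in J$ put $d_{x,j}=\dia a\dia aq_{x,j}$, and let $D(\tau)=\{(x,j)\in J\mid\tau\mr d_{x,j}\}$. Put
\[ Z_x=\{\no(aa),\no(ba)\}\cup\{\dia{d_{x,j},d_{x,j}}\mid1\leq j\leq L\}. \]
Call an implementation \emph{good} if it refines a member of some $Z_x$. This means that it lacks one of the traces $aa$ and $ba$, or has an $a$-successor $\tau$ and a $b$-successor $\rho$ with $D(\tau)\cap D(\rho)\neq\emptyset$.

\emph{The system $t$.} For $p=0$, let $t=[a]Z_\varepsilon$. For $p>0$, observe that $Z_x$ depends on $x$ only through $\has(x)$. We let parameters $\xi_1,\dots,\xi_p$ select $x$, replacing $\has(x)$ by the first of the states $h_1,\dots,h_p$, $h_{p+1}=\top$. For $r\leq p$, the state $h_r$ has transitions to $h_{r+1}$ and $\top$ under all actions, and the obligation
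\[ \bigl(\xi_r\wedge(a,h_{r+1})\bigr)\vee\bigl(\neg\xi_r\wedge(b,h_{r+1})\bigr). \]
Let $Z$ be the resulting parametric version of $Z_x$. The state $t$ has transitions to $\top$ under all actions, $a$-transitions to the members of $Z$, and the obligation $(a,\top)\Rightarrow\bigvee_{z\in Z}(a,z)$. In both cases:
\begin{enumerate}
\item[(i)] an implementation all of whose $a$-successors are good refines $t$;
\item[(ii)] an implementation that has $a$-successors, none of them good, does not.
\end{enumerate}

\emph{The system $s$.} For $\alpha\subseteq J$, let $\beta_\alpha=\sum_{(x,j)\in\alpha}a.e(x,\{j\})$ and $\tau_\alpha=a.\beta_\alpha$. By~\eqref{eq:entry}, $D(\tau_\alpha)=\alpha$. For each upward closed $\A\subseteq2^J$, let
\[ l_\A=[a]\{\beta_\alpha\mid\alpha\in\A\},\qquad
r_\A=[a]\{\beta_{J\setminus\alpha}\mid\alpha\in2^J\setminus\A\},\qquad
s_\A=[l_\A,r_\A], \]
and let $s=[a]\{s_\A\mid\A\text{ upward closed}\}$. Suppose an implementation of $s_\A$ has the traces $aa$ and $ba$. Then it has an $a$-successor $\tau$ with $D(\tau)\supseteq\alpha'$ for some $\alpha'\in\A$, and a $b$-successor $\rho$ with $D(\rho)\supseteq J\setminus\alpha$ for some $\alpha\notin\A$. By upward closure $\alpha'\not\subseteq\alpha$, so these sets meet. Hence all implementations of $s_\A$ are good, and $s\tr t$ by~(i).

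\emph{Counting.} Let $s\mr u\tr t$, and fix $\nu$ with $s\mr u^\nu$. For each $\A$ we find a state $w$ of $u^\nu$ with $\A=\{\alpha\mid\tau_\alpha\mr w\}$. This proves the bound.

We have $\{(a,s_\A)\}\sqsubseteq N_0$ for some $N_0\in\Tran(u^\nu)$. So $N_0$ is a non-empty set of transitions $(a,z)$ with $s_\A\mr z$. One of these states $z$ has only good implementations. Indeed, if each had an implementation $\pi_z$ that is not good, then $\sum_za.\pi_z$ would refine $u$, contradicting~(ii). For this $z$, take $N\in\Tran(z)$ with $\{(a,l_\A),(b,r_\A)\}\sqsubseteq N$, and $(a,w)\in N$ with $l_\A\mr w$.

If $\alpha\in\A$, then $\tau_\alpha\mr l_\A\mr w$. Suppose $\tau_\alpha\mr w$ for some $\alpha\notin\A$. Since $0\mr l_\A$ and $\tau_{J\setminus\alpha}\mr r_\A$, we have $T(a.0+b.\tau_{J\setminus\alpha})\sqsubseteq N$. By Lemma~\ref{lem:graft}, $a.0+b.\tau_{J\setminus\alpha}+a.\tau_\alpha$ refines $z$. This implementation is not good, a contradiction.
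\qed\end{proof}

With $p=0$ the bound is doubly exponential in $L$, and with $L=1$ it is triply exponential in $p$.

\section{Completions with Parameters}\label{sec:param}

In Theorem~\ref{thm:main}, the system $g(t)$ lists the small refinements of $t$ one by one. With parameters it can instead offer a few blank states, and the valuation decides which states of the exact hull they play.

\begin{lemma}\label{lem:slots}
For a BMTS $t$ and $m\geq1$, one can construct a PMTS $\Exact_m(t)\tr t$ of size $(m2^{|t|})^{O(1)}$ such that $s\mr\Exact_m(t)$ for every pruned BMTS $s\tr t$ with at most $m$ states.
\end{lemma}

\begin{proof}
The states are $0,\dots,m$, with $0$ initial. Each has transitions to $1,\dots,m$ under all actions. There is a parameter $\xi_{j,\alpha}$ for each $1\leq j\leq m$ and $\alpha\subseteq Q$. A valuation $\nu$ determines states $U_1,\dots,U_m$ of $\Exact(t)$, where $U_j$ is the upward closure of $\{Q\}\cup\{\alpha\mid\xi_{j,\alpha}\in\nu\}$. As before, $U_0$ is the initial state of $\Exact(t)$. A set $K$ of transitions is admissible in $j$ under $\nu$ iff
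\begin{equation}\label{eq:slot}
\{(c,U_l)\mid(c,l)\in K\}\in\Tran(U_j).
\end{equation}
Appendix~\ref{app:formula} expresses this condition by a formula of the required size.

Under every valuation, the pairs $(j,U_j)$ form a refinement relation. So $\Exact_m(t)\tr t$ by Lemma~\ref{lem:sound}. Given $s$, let $s_1,\dots,s_r$, with $r\leq m$, be its states that have implementations. Choose $\nu$ so that $U_j=U(s_j)$ for $1\leq j\leq r$. Since $U(s)\subseteq U_0$, Lemma~\ref{lem:complete} shows that $\{(s,0)\}\cup\{(s_j,j)\mid1\leq j\leq r\}$ is a refinement relation.
\qed\end{proof}

\begin{theorem}\label{thm:param}
\begin{enumerate}
\item BMTS have a computable completion of size $2^{O(n)}$.
\item Let $0<\delta<1$. MTS have no completion of size $2^{O(n^\delta)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
For part~1, let $s$ and $t$ range over BMTS and define
\[ f(s)=s^\circ\wedge\bigwedge\{t^\circ\mid s\tr t,\ 4^{|t|}\leq|s|\},
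\qquad g(t)=\Exact_{4^{|t|}}(t). \]
By Lemma~\ref{lem:slots}, $t^\circ\mr g(t)\tr t$, so $g$ preserves implementations. So does $f$, by Lemma~\ref{lem:ops}. Let $s\tr t$. If $4^{|t|}\leq|s|$, then $f(s)\mr t^\circ\mr g(t)$. Otherwise $s$ has at most $4^{|t|}$ states and $f(s)\mr s^\circ\mr g(t)$. The size of $g(t)$ is $2^{O(|t|)}$. Besides $s^\circ$, the system $f(s)$ has at most $2\sqrt{|s|}$ conjuncts, each of size polynomial in $\log|s|$. Its size is therefore at most $2^{O(|s|)}$.

For part~2, suppose $f,g$ is such a completion. Fix $\gamma$ with $\delta<\gamma<1$, let $k$ be large, and put $y=2^{k^\gamma}$, $m=\lceil3y\rceil\leq2^k$ and $u_x=g(t_x)$. Then $|u_x|\leq y$, so $\sum_x\|u_x\|\leq2^k\cdot y2^y<2^m$. The MTS $s$ of Lemma~\ref{lem:trade} has size at most $y^2$. The logarithm of the number of states of $f(s)$ is thus $O(y^2)=O(2^{2k^\gamma})$. By the lemma it is at least $2^{k-O(k^\gamma)}$, a contradiction.
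\qed\end{proof}

\section{Conclusions}\label{sec:concl}

We have measured the cost of turning the approximation of thorough refinement by modal refinement into an exact method. The table gives the number of exponentials that is both sufficient and necessary, up to a polynomial change of the input size $n$. The entry $1\frac12$ stands for $2^{H(n)}$.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|ccc|}
\hline
what is transformed & ~MTS~ & ~BMTS~ & PMTS\\\hline
right-hand side only (left-hand side pruned) & $2$ & $2$ & $3$\\
both sides, parameter-free results & $1\frac12$ & $1\frac12$ & $1\frac12$\\
both sides, parameters allowed & $1$ & $1$ & ~between $1$ and $1\frac12$~\\\hline
\end{tabular}
\end{center}

Two questions remain open. One is the last entry of the table. The other is the price of a normal form, that is, of a completion with $f=g$. The lower bounds of Theorems~\ref{thm:main} and~\ref{thm:param} apply to normal forms, but the matching constructions treat the two sides differently.

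\appendix
\section*{Appendix: Proofs}

\section{Completions: Proof of Lemma~\ref{lem:ops}}\label{app:ops}

\begin{proof}
For the disjunction, take the disjoint union of the systems and add an initial state with the transitions $\bigcup_jT(u_j)$. Its obligation says that, for some $j$, the formula $\Phi(u_j)$ holds and no transition outside $T(u_j)$ is taken. Its admissible sets are $\bigcup_j\Tran(u_j)$, and all claims follow.

For the conjunction, the states are the tuples $\mathbf v=(v_1,\dots,v_r)$ of states, starting from $(u_1,\dots,u_r)$. There is a $c$-transition from $\mathbf v$ to $\mathbf v'$ if there is one in each component. The obligation of $\mathbf v$ is $\bigwedge_j\Phi(v_j)$, where each atom $(c,w)$ of the $j$-th conjunct is replaced by the disjunction of all $(c,\mathbf v')\in T(\mathbf v)$ with $v'_j=w$. A subset of $T(\mathbf v)$ is thus admissible iff all its projections are. There are at most $\prod_j|u_j|$ states and at most as many transitions, and $\sum_j|u_j|\leq\prod_j|u_j|$. This gives the size bound.

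The $j$-th projection is a refinement relation, so the product modally refines $u_j$. It remains to show that every common implementation refines the product. Let $R$ relate an implementation $i$ to $\mathbf v$ if $i\mr v_j$ for all $j$. For such a pair choose $N_j\in\Tran(v_j)$ with $T(i)\sqsubseteq N_j$, and put
\[ N=\{(c,\mathbf v')\mid(c,v'_j)\in N_j\text{ for all }j,\text{ and }i'R\,\mathbf v'\text{ for some }(c,i')\in T(i)\}. \]
Each $(c,i')\in T(i)$ has a partner in every $N_j$, so $T(i)$ $R$-matches $N$. Each element of $N_j$ has a partner in $T(i)$, which in turn has partners in the other components. So the $j$-th projection of $N$ is $N_j$. Hence $N\in\Tran(\mathbf v)$, and $R$ is a refinement relation.
\qed\end{proof}

\section{Completions with Parameters: The Obligations in Lemma~\ref{lem:slots}}\label{app:formula}

Let $N=\{(c,U_l)\mid(c,l)\in K\}$. Condition~\eqref{eq:slot} quantifies over doubly exponentially many sets $F$. We first reduce their number. For $W\subseteq\Sigma\times Q$, let
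\[ F_W=\{(c,\alpha)\mid\{c\}\times\alpha\subseteq W\text{ and }\alpha\in U_l\text{ for some }(c,l)\in K\}. \]

\begin{claim}
$N\in\Tran(U_j)$ iff $\Delta(F_W)\in U_j$ for every $W$ such that $F_W$ $\in$-matches $N$.
\end{claim}

\begin{proof}
The condition is clearly necessary. Assume it holds, suppose $F$ $\in$-matches $N$, and put $W=\bigcup_{(c,\alpha)\in F}\{c\}\times\alpha$. Then $F\subseteq F_W$, so $F_W$ also $\in$-matches $N$, and $\Delta(F_W)\in U_j$.

Suppose $F_W$ $\ni$-matches a set $N'\subseteq\Sigma\times Q$. Every element of $F$ has a partner in $N'$, because $F\subseteq F_W$. Every element of $N'$ has a partner in $F$, because $N'\subseteq W$. So $F$ $\ni$-matches $N'$ as well. Hence $\Delta(F_W)\subseteq\Delta(F)$, and $\Delta(F)\in U_j$ by upward closure.
\qed\end{proof}

We now write the condition of the claim as a formula over the parameters and the transitions $(c,l)$. Brackets denote the formula for a statement.
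\begin{itemize}
\item $[\alpha\in U_l]$ is a constant if $l=0$ or $\alpha=Q$. Otherwise it is $\bigvee_{\beta\subseteq\alpha}\xi_{l,\beta}$.
\item $[(c,\alpha)\in F_W]$ is $\bigvee_{l=1}^m\bigl((c,l)\wedge[\alpha\in U_l]\bigr)$ if $\{c\}\times\alpha\subseteq W$, and false otherwise.
\item $[F_W\text{ matches }N]$ is
$\bigwedge_{c,l}\bigl((c,l)\Rightarrow\bigvee_\alpha([\alpha\in U_l]\wedge[(c,\alpha)\in F_W])\bigr)$. The other half of matching holds by the definition of $F_W$.
\item $[q\in\Delta(F_W)]$ is the disjunction, over $N'\in\Tran(q)$, of
\[ \bigwedge_{(c,q')\in N'}\ \bigvee_{\alpha\ni q'}[(c,\alpha)\in F_W]
\ \wedge\bigwedge_{(c,\alpha):\ (\{c\}\times\alpha)\cap N'=\emptyset}\neg[(c,\alpha)\in F_W]. \]
\item $[\Delta(F_W)\in U_j]$ is $\bigvee_\alpha\bigl([\alpha\in U_j]\wedge\bigwedge_{q\in\alpha}[q\in\Delta(F_W)]\bigr)$.
\end{itemize}
The obligation of $j$ is $\bigwedge_W\bigl([F_W\text{ matches }N]\Rightarrow[\Delta(F_W)\in U_j]\bigr)$. It nests a bounded number of conjunctions and disjunctions, each over at most $|\Sigma|\,m\,2^{|\Sigma||Q|}$ terms. Since $t$ is a BMTS, $|Q|\leq|t|$, and the size is $(m2^{|t|})^{O(1)}$.

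\end{document}
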